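# A short proof of the conflict number bound for secondary structures in proteins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two predicted secondary structures of a protein can exclude each other by claiming the same residue, or because the hydrogen bonds of one shorten a distance inside the other. Berman and Jeong proved that in their model of α-helices and β-sheets the graph of these pairwise conflicts has conflict number at most 24.

We give a short proof that needs no classification of conflicts and does not distinguish parallel from anti-parallel sheets. The neighbors of a smallest structure are covered by 24 cliques: twelve are defined by shared residues, and twelve come from one rerouting inequality. A small addition lowers the bound to 16.

## 1 Introduction

Local methods of protein structure prediction propose more α-helices and β-sheets than one chain can realize, so a compatible subset has to be chosen (see Cheng and Baldi [5]). If compatibility only means that no residue is used twice, this is a packing problem for pairs of intervals, and the algorithm of Bar-Yehuda et al. [2] applies. Berman and Jeong [4] added a metric condition: the bonds of one structure must not create a shortcut between two residues of another.

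Their main result [4, Theorem 2] is that the resulting graph of pairwise conflicts has *conflict number* at most 24. This parameter is also known as the inductive independence number (Ye and Borodin [8]). It bounds the approximation ratio of an algorithm for maximum weight independent set that originates with Berman and DasGupta [3] and was formulated for general graphs by Akcoglu et al. [1].

The proof in [4] is the only one known to us. It selects a smallest structure and allows 8 independent neighbors that overlap it. The others are thinned out until they no longer interleave, at the cost of a factor of 4. The survivors are bounded by 4 through a case analysis that covers helices and five types of conflicts of sheets, with subcases for the orientations of three sheets.

We keep the choice of a smallest structure $u$. We also use an idea that appears in individual cases of that analysis [4, Appendices B.1 and B.3]: a shortcut that passes another structure on its way to $u$ can be rerouted through that structure. We show that at a sufficient distance from $u$ a single inequality justifies this rerouting in every case, and that recording one parity replaces the thinning. The structures close to $u$ are pierced by twelve residues. This last step is a standard device, as in the frontier sets of [1] and the smallest-disk argument of Marathe et al. [7].

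The bound is proved directly from the definitions. Appendix A, which is not needed for the bound of 24, improves it to 16.

## 2 Secondary structures and their conflicts

We recall the model of [4]. Residues are numbered $1,\dots,n$, and consecutive residues are joined by *peptide bonds* of length 1. A *strand* is a non-empty set of residues of the form $\{b,b+2,\dots,e\}$. Each structure has two strands, one or two *segments*, and a set of hydrogen bonds.

- An *α-helix* has one segment $[b,e]$ with $b<e$. Its strands are the odd and the even residues of the segment. Its bonds are the pairs $\{j,j+4\}$ inside the segment.
- An *anti-parallel β-sheet* has strands $x_1<\dots<x_r$ and $y_1<\dots<y_r$, and bonds $\{x_i,y_{r+1-i}\}$.
- A *parallel β-sheet* has strands $x_1<\dots<x_r$ and $y_1<\dots<y_{r'}$ with $r'\in\{r-1,r\}$. Its bonds are $\{x_i,y_i\}$ and $\{x_i,y_{i-1}\}$, whenever these residues are defined.

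The segments of a sheet are the two intervals spanned by its strands. Hydrogen bonds have length 2, except that the innermost bond of an anti-parallel sheet has length 0.

The *characteristic set* $\chi(u)$ of a structure $u$ is the union of its strands, and its *shell* $V(u)$ is the union of its segments. The *size* of $u$ is the number of residues in its smaller strand. The graph $H(u)$, which is left implicit in [4], has node set $V(u)$. Its edges are the peptide bonds inside the segments and the hydrogen bonds of $u$. We write $h_u$ for distance in $H(u)$.

We need three properties of these structures.

- **(P1)** If $u$ has size $k$, then each segment $[b,e]$ of $u$ has $e-b\le 2k$.
- **(P2)** If $p$ is an end of a segment of $u$, then all residues of that segment with the parity of $p$ belong to $\chi(u)$.
- **(P3)** If $q\in\chi(u)$, then each segment of $u$ contains a residue $z$ with $h_u(q,z)\le2$.

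Property (P1) holds because the cardinalities of the two strands differ by at most 1, and (P2) is immediate. For (P3), either $q$ lies in the given segment or it has a hydrogen bond to that segment.

Let $\Gamma(u)$ be the graph formed by all peptide bonds and the hydrogen bonds of $u$, and let $d_u$ be its distance. Let $\Gamma(u,w)=\Gamma(u)\cup\Gamma(w)$. A structure $u$ is *rigid* in a graph containing $H(u)$ if no path between residues $p,q\in V(u)$ is shorter than $h_u(p,q)$. All paths are simple.

For a set $S$ of structures, the conflict graph $G_1(S)$ has node set $S$. Distinct $u,w$ are adjacent if $\chi(u)\cap\chi(w)\ne\emptyset$ or if one of them is not rigid in $\Gamma(u,w)$. We call $u$ *admissible* if it is rigid in $\Gamma(u)$. An inadmissible structure is adjacent to every other structure.

For $u\in A\subseteq S$, let $N(u,A)$ consist of $u$ and its neighbors in $A$. With $\iota$ denoting the maximum cardinality of an independent subset, the *conflict number* of $G_1(S)$ is

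$$\max_{\emptyset\neq A\subseteq S}\ \min_{u\in A}\ \iota(N(u,A)).$$

## 3 Detours

Inside a structure, a residue that is far from one end of a segment must be close to the other end.

**Lemma 1.** *If $p,\bar p$ are the ends of a segment of $w$, and $q\in\chi(w)$, then*

$$h_w(p,q)\le|p-\bar p|+2\qquad\text{and}\qquad h_w(p,q)+h_w(\bar p,q)\le|p-\bar p|+4 .$$

**Proof.** Choose $z$ in this segment as in (P3). Then $h_w(p,q)\le|p-z|+2$ and $h_w(\bar p,q)\le|\bar p-z|+2$, while $|p-z|+|\bar p-z|=|p-\bar p|$. □

A *gate* of $v$ is a peptide bond with exactly one end in $V(v)$. A structure has at most four gates.

Suppose that $v$ and $w$ have disjoint shells. A *detour of $w$ through $v$* is a path in $\Gamma(v)$ that joins two residues $p,q\in V(w)$, has no inner node in $V(w)$, meets $V(v)$, and is shorter than $h_w(p,q)$. We denote it by $(p,s,t,q)$, where $s$ and $t$ are its first and last nodes in $V(v)$. The reverse of a detour is also a detour.

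From $p$ to $s$, and from $t$ to $q$, a detour uses only peptide bonds, so it runs monotonically along the chain. This has three consequences.

- **(D1)** $|p-s|+|t-q|<h_w(p,q)$.
- **(D2)** The detour arrives at $s$ and departs from $t$ through two different gates of $v$, its *entry* and its *exit*.
- **(D3)** The residue next to $p$ in the direction of $s$ is outside $V(w)$. Thus $p$ is an end of a segment of $w$ that extends from $p$ away from $s$. The same holds for $q$ and $t$. In particular, $p,q\in\chi(w)$.

**Lemma 2.** *Let $v$ and $w$ have disjoint shells. If $w$ is admissible but not rigid in $\Gamma(v,w)$, then $w$ has a detour through $v$.*

**Proof.** Among the paths in $\Gamma(v,w)$ that violate the rigidity of $w$, take one with the fewest edges. It has no inner node in $V(w)$: such a node would split it into two paths, one of which violates rigidity by the triangle inequality for $h_w$. A hydrogen bond of $w$ could therefore occur only as the entire path, but an edge of $H(w)$ does not violate rigidity. So the path lies in $\Gamma(v)$. Since $w$ is admissible, the path uses a hydrogen bond of $v$, and hence meets $V(v)$. □

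## 4 Conflict number

Fix an admissible structure $u\in S$ of size $k\ge1$. Let $\mathcal N$ be the set of admissible members of $N(u,S)$ of size at least $k$.

To each segment $[b,e]$ of $u$ we assign the *window* $[b-k,\,b+3k+1]$. By (P1), it contains every integer within $k$ of that segment. A member of $\mathcal N$ is *near* if its shell meets a window, and *far* otherwise.

**Lemma 3.** *The near structures can be covered by 12 cliques.*

**Proof.** In the window $[b-k,\,b+3k+1]$ mark the six integers

$$b-k,\quad b+k,\quad b+3k\qquad\text{and}\qquad b-k+1,\quad b+k+1,\quad b+3k+1.$$

Among the integers of one parity in the window, the first and the last are marked, and only $k-1$ lie between successive marks. So a strand with at least $k$ residues that meets the window contains a mark.

If $V(w)$ meets a window, then so does $\chi(w)$, because $i\in V(w)\setminus\chi(w)$ implies $i-1,i+1\in\chi(w)$. Hence the characteristic set of each near structure contains one of at most 12 marks. The structures that share a mark form a clique. □

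**Lemma 4.** *The far structures can be covered by 12 cliques.*

**Proof.** Let $w$ be far, so that

$$|i-j|\ge k+1\qquad\text{for all } i\in V(w),\ j\in V(u). \tag{1}$$

There is no detour $(p,s,t,q)$ of $u$ through $w$, since (1), (D1), Lemma 1 and (P1) would give

$$2k+2\le|p-s|+|t-q|<h_u(p,q)\le2k+2 .$$

By Lemma 2, $u$ is rigid in $\Gamma(u,w)$. As $u$ and $w$ are adjacent and have disjoint shells, $w$ is not rigid there. Therefore $w$ has a detour $(p,s,t,q)$ through $u$.

Choose one such detour, directed so that its entry is to the left of its exit. Label $w$ with *the entry, the exit and the parity of $p$*. There are at most $\binom42\cdot2=12$ labels. We show that distinct structures $w,w'$ with the same label are adjacent.

We may assume that $\chi(w)\cap\chi(w')=\emptyset$. The two detours have the form $(p,s,t,q)$ and $(p',s,t,q')$, with $p$ and $p'$ on the same side of $s$. By symmetry, assume that $p$ is the one closer to $s$. Let $\bar p$ be the other end of the segment of $w$ that starts at $p$, as in (D3). Since $p'$ has the parity of $p$ and is not in $\chi(w)$, property (P2) places it beyond this segment. Thus the order along the chain, up to reflection, is

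$$p'\ \cdots\ \underbrace{\bar p\ \cdots\ p}_{\text{segment of }w}\ \cdots\ s .$$

We now travel from $\bar p$ to $t$ using the bonds of $w$ instead of those of $u$:

$$
\begin{aligned}
d_w(\bar p,t)&\le h_w(\bar p,q)+|q-t|\\
&\le|\bar p-p|+4-h_w(p,q)+|q-t| &&\text{by Lemma 1}\\
&<|\bar p-p|+4-|p-s| &&\text{by (D1)}\\
&=|\bar p-s|+4-2|p-s|\\
&\le|\bar p-s|-(2k-2) &&\text{by (1).}
\end{aligned}
\tag{2}
$$

In particular $d_w(\bar p,t)<|\bar p-s|$. Together with (D1) for $w'$, this gives

$$d_w(p',q')\le|p'-\bar p|+d_w(\bar p,t)+|t-q'|<|p'-s|+|t-q'|<h_{w'}(p',q').$$

So $w'$ is not rigid in $\Gamma(w,w')$, and the two structures are adjacent. □

**Theorem 1.** *For every set $S$ of secondary structures, $G_1(S)$ has conflict number at most 24.*

**Proof.** Let $A\subseteq S$ be non-empty. If $A$ has no admissible member, it is a clique. Otherwise let $u$ have the least size among the admissible members of $A$. Lemmas 3 and 4 cover the admissible members of $N(u,A)$ by 24 cliques, and the inadmissible members can be added to any one of them. An independent set meets each clique at most once, so $\iota(N(u,A))\le24$. □

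The algorithmic consequence follows from a result of Akcoglu et al. [1, Theorems 3 and 4]. Suppose that a node-weighted graph is given with an ordering in which every node, together with its later neighbors, forms a set with independence number at most $C$. Then an independent set with at least $1/C$ of the maximum weight can be found in time linear in the size of the graph.

**Corollary 1.** *Given $m$ weighted admissible structures and their conflict graph, a maximum weight set of pairwise non-conflicting structures can be approximated with ratio 24 in time $O(m^2)$.*

**Proof.** Order the structures by non-decreasing size. By Lemmas 3 and 4 we can take $C=24$. □

Inadmissible structures are inconsistent even on their own, so they can be discarded in advance. Admissibility and adjacency are decided in polynomial time by shortest path computations, which are not counted in the bound $O(m^2)$.

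## 5 Conclusions and open problems

The proof covers the later neighbors of each structure by cliques, so it shows that $G_1(S)$ is 24-simplicial in the sense of Kammer and Tholey [6]. The particular patterns and lengths of the hydrogen bonds enter only through (P3). Theorem 1 therefore remains true if, for example, each hydrogen bond is given an arbitrary length between 0 and 2.

We do not know the best constant, and we do not claim that the value 16 obtained below is optimal. Like the theorem of [4], our results concern pairwise consistency. They leave open how well one can approximate the problem in which each selected structure must remain rigid in the presence of all the others at once.

## Appendix

### A Sixteen cliques suffice

The proof of Lemma 4 did not use the slack $2k-2$ in (2). This slack lets us drop the exit from the label.

**Theorem 2.** *Theorem 1 and Corollary 1 hold with 16 in place of 24.*

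**Proof.** It suffices to cover the far structures by 4 cliques. If $V(u)$ is an interval, then $u$ has at most two gates and Lemma 4 uses at most two labels. So assume that $u$ is a sheet with disjoint segments.

We first check that $h_u(s,t)\ge|s-t|$ whenever $s,t$ lie in the same segment. Put $f(x_i)=2i$. Put $f(y_j)=2j$ if $u$ is parallel, and $f(y_j)=2(r+1-j)$ if it is anti-parallel. Extend $f$ linearly over each segment. Along any edge of $H(u)$ the value of $f$ changes by at most the length of that edge, so $h_u(s,t)\ge|f(s)-f(t)|=|s-t|$.

It follows that a detour $(p,s,t,q)$ of a far structure $w$ through $u$ has $s$ and $t$ in different segments. Otherwise, as $u$ and $w$ are admissible, its length would be at least

$$|p-s|+h_u(s,t)+|t-q|\ge|p-q|\ge h_w(p,q).$$

Fix a segment $J$ of $u$ spanned by a strand with $k$ residues. Its ends differ by $2k-2$. Direct each chosen detour so that $t\in J$, and label $w$ with the entry and the parity of $p$. The entry is one of at most two gates of the other segment, so there are at most four labels.

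Let $w,w'$ have the same label and disjoint characteristic sets, with detours $(p,s,t,q)$ and $(p',s,t',q')$. As in Lemma 4, we may assume that $p',\bar p,p,s$ occur in this order, and (2) holds. Since $|t-t'|\le2k-2$,

$$
\begin{aligned}
d_w(p',q')&\le|p'-\bar p|+d_w(\bar p,t)+|t-t'|+|t'-q'|\\
&<|p'-s|+|t'-q'|<h_{w'}(p',q').
\end{aligned}
$$

Hence $w$ and $w'$ are adjacent. With Lemma 3 this gives $12+4=16$ cliques. □
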